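\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Differential Privacy Can Make Two-layer ReLU Networks Intractable to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a two-layer ReLU network that can be learned efficiently can also be learned efficiently with differential privacy. Under Learning with Errors (LWE) with a polynomial modulus, the answer is no. We construct well-specified, noiseless tasks on which layer-wise gradient descent from a Gaussian initialization reaches vanishing risk in polynomial time. An inefficient private learner does the same with polynomially many samples. Yet every polynomial-time $(\epsilon,\delta)$-private algorithm has, on one of these tasks, essentially the risk of a constant predictor. This holds for arbitrary output hypotheses, for $\delta=1/n$, and for $\epsilon$ polynomially large in the dimension $d$. Under subexponential LWE, private learning takes time $2^{d^{\Omega(1)}}$.

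The same technique shows that an average of ReLU neurons, or the answers to all halfspace queries, cannot be released privately in polynomial time to inverse-polynomial accuracy, whatever the format of the release.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} is the accepted way to limit what a trained model reveals about one record. For convex models its cost is paid in samples: with somewhat more data, a polynomial-time private algorithm matches the non-private risk \cite{bst}. Private training of neural networks \cite{abadi} still lags behind ordinary training. One would like to know whether this gap is of the same kind, so that more data and better algorithms can always close it.

Shen, Wang, Xiang, Ying and Wang \cite{shen} studied the excess population risk of private fully connected networks. For two-layer ReLU networks in the well-specified model their algorithm takes exponential time, and they left open the design of an efficient one. Two facts shape this problem. Firstly, samples are no obstacle, since the exponential mechanism learns any network of polynomial size from polynomially many examples \cite{klnrs}. Secondly, under lattice assumptions no efficient algorithm handles every distribution, even without privacy \cite{ks,lzz}. Neither fact tells us what privacy costs. Networks are trained in spite of worst-case hardness, because gradient descent succeeds on many distributions. The question that remains is the following.

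\begin{center}
\textit{If gradient descent learns a network in polynomial time, can some private algorithm do so too?}
\end{center}

There is evidence for a positive answer. Statistical query algorithms can be made private \cite{bdmn}, and so can training in the neural tangent kernel regime \cite{shen}. Even parities, the standard example beyond statistical queries, have an efficient private learner \cite{klnrs}. We prove that the answer is negative. The paper makes three contributions.

\begin{enumerate}
\item We start with single neurons. Under LWE, no efficient private algorithm can summarize the average of $n$ ReLU neurons in dimension $d$ to accuracy $1/\mathrm{poly}(d)$, for any polynomial $n$. The same holds for halfspace counting queries on the Boolean cube (Theorem \ref{thm:average}). The summary may be an arbitrary circuit.

\item We then turn this obstacle into a learning problem. In our distributions a rare example carries a key, and a common example carries an encryption of its own label. A key acts on a ciphertext through one inner product, which is what a hidden neuron computes. Every efficient private learner has squared risk at least $\frac14-o(1)$ (Theorem \ref{thm:lower}). The constant predictor $\frac12$ has risk $\frac14$.

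\item Finally, we show that one gradient step on the hidden layer, followed by SGD on the output layer, learns these distributions in polynomial time. This gives our main result (Theorem \ref{thm:main}): there are tasks labeled exactly by a two-layer ReLU network on which a learner can be efficient, or private with polynomially many samples, but cannot be both efficient and private.
\end{enumerate}

The proofs are given in the Appendix.

\section{Related Work}

\noindent{\bf Private neural networks.} The two-layer results of \cite{shen} privatize the kernel method of \cite{gk}. They are polynomial for sigmoid neurons of unit norm and exponential for ReLU. Margin bounds for an inefficient private network learner appear in \cite{bms}, and \cite{racca} studies efficient private agnostic learning of halfspaces. On the negative side, \cite{zhang26,xu26} analyze how DP-SGD harms feature learning. These results concern one algorithm. The long-tail argument of \cite{feldman} applies to all private algorithms, but it is statistical, and its effect disappears with enough data. In our tasks the data suffice, and rare examples matter for computational reasons.

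\noindent{\bf Computational barriers to privacy.} Whether efficient learning implies efficient private learning was asked in \cite{klnrs}. Bun and Zhandry \cite{bz} gave a counterexample from a strong form of order-revealing encryption, and \cite{bcd} separated private from online learning using obfuscation. In both works the concept class is designed for the proof. We know of no earlier separation for two-layer networks, or one in which the non-private learner is gradient descent.

For query release, hardness follows from traitor tracing \cite{dnrrv}. It is known under obfuscation \cite{kmuz}, LWE \cite{gkw} and one-way functions \cite{kmuw}, for queries that run a decryption algorithm. For natural queries, hardness is known when the output must be synthetic data \cite{uv}. Removing this restriction is a long-standing question \cite{vadhan}, and we are not aware of an earlier answer for halfspace or ReLU queries. Statistical rates for private synthetic data with ReLU queries are studied in \cite{ding}.

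\noindent{\bf Techniques we borrow.} The encryption in Section \ref{sec:twolayer} is the inner-product scheme of \cite{afv}, with the trapdoors of \cite{abb,mp} and the sampler of \cite{lw}. Placing attribute-based encryption on top of a tracing argument is the strategy of \cite{gkw}. We also use the lossy mode of LWE \cite{gkpv}. Disabling one key at a time recalls \cite{waters}, and second-moment arguments for tracing appear in \cite{kmuz,gkw}. The new step is Lemma \ref{lem:blind}. It enters the lossy mode afresh for every record, so it needs no functional encryption, and decryption stays within the reach of one hidden layer.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Differential Privacy \cite{dwork}]
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$
for every event $S$ and all datasets $D,D'$ of size $n$ that differ in one record.
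\end{definition}

\begin{definition}[Two-layer Networks]\label{def:net}
Let $\sigma_1(z)=\max\{0,z\}$ and $\sigma_2(z)=\min\{1,\max\{0,z+\frac12\}\}$. The class $\mathcal N(k,W)$ consists of the functions
\[
f(x)=c_0+\sum_{i=1}^k c_i\,\sigma_1(\ip{a_i}{x}+b_i)
\]
on the unit ball of $\R^d$ with $\|a_i\|_2\le1$, $b_i\in[0,1]$ and $\|c\|_1\le W$. A distribution $\mathcal P$ is \emph{well-specified and noiseless} if $y=\sigma_2(f(x))$ almost surely for such an $f$. The risk of $h$ is $L_{\mathcal P}(h)=\E_{(x,y)\sim\mathcal P}(h(x)-y)^2$.
\end{definition}

For these distributions the risk equals the excess risk. After padding the vectors to unit norm and moving $W$ into the Lipschitz constant of the link, this is the two-layer model of \cite{shen}.

\begin{definition}[Size of a Learner]
A learner has size $T\ge n$ if it is a randomized circuit of size $T$ that maps $n$ examples to a circuit $h$ of size at most $T$ with values in $[0,1]$. The output $h$ need not be a network.
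\end{definition}

Throughout, $\lambda$ is a sufficiently large integer and $\T=\R/\Z$. We fix primes
\[
p\in[\lambda^3,2\lambda^3],\qquad q\in[\lambda^{28},2\lambda^{28}].
\]
We represent $\Z_p$ by $\{0,\dots,p-1\}$ and $\T$ by $[0,1)$, and write $\mathbf e_i$ for the $i$-th basis vector. The notation $T^+$ stands for $(T\lambda)^{C}$ with a large absolute constant $C$. No attempt is made to optimize exponents.

\begin{definition}[LWE \cite{regev}]
For a modulus $Q\in\{p,q\}$, draw a uniform secret $t\in\Z_Q^\lambda$. An LWE sample is $(a,\ip{a}{t}/Q+e)\in\Z_Q^\lambda\times\T$, where $a$ is uniform and $e\sim N(0,\lambda/Q^2)$. Let $\Adv(T)$ be the largest advantage, over both moduli, of a circuit of size $T$ in telling LWE samples from uniform ones.
\end{definition}

\begin{assumption}\label{ass:lwe}
(a) $\Adv(T)=\lambda^{-\omega(1)}$ for every polynomial $T=T(\lambda)$. (b) (Subexponential version.) $\Adv(2^{\lambda^{c}})\le 2^{-\lambda^{c}}$ for some constant $c>0$.
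\end{assumption}

These parameters are covered by Regev's quantum reduction from worst-case lattice problems with polynomial approximation factors \cite{regev}. As is customary, our reductions sample Gaussians and compute on $\T$ exactly. A learner only sees rounded values, so working with $\mathrm{poly}(\lambda,\log n)$ bits adds an error that is absorbed by our other error terms.

\begin{lemma}[Leftover Hash Lemma \cite{hill}]\label{lem:lhl}
Let $A\in\Z_q^{\lambda\times m}$ be uniform, and let $z$ be independent and uniform on a set of at least $2^m$ vectors of $\Z_q^m$. The total variation distance between $Az$ and a uniform vector, averaged over $A$, is at most $\sqrt{q^\lambda2^{-m}}$.
\end{lemma}

The next lemma is the continuous form of noise re-randomization \cite{ky}.

\begin{lemma}\label{lem:noise}
Let $N$ be an integer matrix, let $\varsigma\ge\|N\|_2\,\varsigma_0$, and draw $e'\sim N(0,\varsigma^2I-\varsigma_0^2NN^\top)$. Modulo $1$, the map $b\mapsto Nb+e'$ sends $\theta+N(0,\varsigma_0^2I)$ to $N\theta+N(0,\varsigma^2I)$ for each fixed $\theta$. It sends a uniform $b$ to $N\nu+N(0,\varsigma^2I)$, where $\nu$ is uniform.
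\end{lemma}

\section{Private Averaging of Single Neurons}\label{sec:average}

\subsection{Tags and Attributes}

Let $J=2\lambda+1$. A \emph{tag} is a pair $v=(v',v'')\in\Z_p^\lambda\times\T^{\lambda+1}$. Its integer form is $\bar v=(v',\lfloor pv''\rfloor)\in\{0,\dots,p-1\}^J$. An \emph{attribute} is a pair $w=(w',r)$ with $w'\in\Z_p^\lambda$ and $r\in\{1\}\times\{0,1\}^\lambda$, viewed as a vector in $\Z^J$. Their \emph{phase} is
\[
\theta_w(v)=\ip{v'}{w'}/p+\ip{v''}{r}\in\T .
\]
Put $\varsigma=2\lambda/p$. A tag \emph{aligned} with $w$ is drawn as follows. All coordinates except $v''_1$ are uniform, and $v''_1$ is chosen so that $\theta_w(v)$ equals an independent $N(0,\varsigma^2\|r\|_2^2)$ variable modulo $1$.

\begin{lemma}\label{lem:basic}
For every tag and attribute, $0\le\ip{\bar v}{w}<Jp^2$. If $v$ is uniform, then $\ip{\bar v}{w}\bmod p$ is uniform. If $v$ is aligned with $w$, this residue lies in $(p/4,3p/4)$ with probability at most $2^{-\lambda}$.
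\end{lemma}

Anyone who has $w$ and a few tags can therefore tell whether the tags are aligned. Many aligned tags also determine $w$, so an inefficient private algorithm can recover it. We will show that an efficient private summary of the tags is useless for this test, even when $w$ is revealed afterwards. The reason is that aligned tags look like tags that leave $r$ completely undetermined.

\begin{lemma}\label{lem:lossy}
For every $j\le T$, a circuit of size $T$ has advantage at most $\lambda\Adv(T^+)$ in distinguishing the following laws of $(w,v_1,\dots,v_j)$.
\begin{itemize}
\item \emph{Aligned:} $w$ is uniform, and the tags are independently aligned with $w$.
\item \emph{Lossy:} $Y\in\Z_p^{\lambda\times(\lambda+1)}$, $r$ and the $v_i'$ are independent and uniform, $v_i''=Y^\top v_i'/p+N(0,\varsigma^2I)$, and $w=(-Yr,r)$.
\end{itemize}
\end{lemma}

In the lossy law we can average over the $2^\lambda$ values of $r$ without changing the earlier tags. The effect of aligning one more tag then becomes a correlation between the summary and that tag. It is exponentially small for a summary computed without the tag, and privacy keeps it small for the true summary. We then return to the aligned law and repeat the argument with the next tag.

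\begin{lemma}\label{lem:blind}
Let $\mathcal M$ be an $(\epsilon,\delta)$-DP algorithm on $n$ tags, and let $g$ be a randomized test with values in $[0,1]$. Suppose both have size at most $T$, and let $w$ be a uniform attribute. Then the values of $\E\, g(\mathcal M(v_1,\dots,v_n),w)$ for independent uniform tags and for tags aligned with $w$ differ by at most
\[
n\big(2\delta+e^\epsilon\sqrt{p\,2^{-\lambda}}+2\lambda\Adv(T^+)\big).
\]
\end{lemma}

\subsection{ReLU and Halfspace Queries}

A mechanism \emph{releases} a family of queries with error $\alpha$ if it outputs a circuit that answers them, with expected absolute error at most $\alpha$ for each dataset and each query.

\begin{theorem}\label{thm:average}
Suppose Assumption \ref{ass:lwe}(a) holds, $\epsilon\le\lambda/4$ and $\delta\le1/(10n)$. No $(\epsilon,\delta)$-DP mechanism of size polynomial in $\lambda$ releases either of the following families.
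\begin{enumerate}
\item The values $\frac1n\sum_{j}\sigma_1(\ip{a_j}{x})$ for $\|x\|_2\le1$, with error $d^{-17}$. Here the records $a_j$ lie in the unit ball of $\R^d$, and $d=J+1$.
\item The fractions of records that lie in each halfspace, with error $d^{-4}$. Here the records lie in $\{0,1\}^d$, and $d=J\lceil\log_2p\rceil$.
\end{enumerate}
Under Assumption \ref{ass:lwe}(b) the same holds up to size $2^{\lambda^{c'}}$ for some $c'>0$.
\end{theorem}

\begin{remark}
Without a bound on the running time, both families can be released from $\mathrm{poly}(d)/\epsilon$ records when $\epsilon\le1$ \cite{blr}. The first item rules out a natural route to private training, which is to train networks on disjoint parts of the data and privately publish their average. Other routes are ruled out in the next section.
\end{remark}

\section{Private Two-layer Neural Networks}\label{sec:twolayer}

Theorem \ref{thm:average} says that a private summary fails on some queries. A learner only has to succeed on typical inputs, and it sees many of them with their labels. We therefore arrange that a typical label can be predicted only through a tag that is not aligned with the attribute of the input.

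\subsection{Keys and Ciphertexts}

Let $m=\lambda^2$ and $K=1+m(J+2)\le3\lambda^3$. Let $\bin:\Z_q^\lambda\to\{0,1\}^m$ be binary expansion, padded with zeros, and let $G$ be the matrix of powers of two with $G\,\bin(\omega)=\omega$. Define
\begin{gather*}
\mathcal T=\{\tau\in\Z:\ 0\le\tau<Jp^2,\ \tau\equiv\tfrac{p+1}{2}\bmod p\},\\
\beta=1/(Jp^2)\in[\lambda^{-8},\lambda^{-7}],
\end{gather*}
and $\mathcal Z=\{z\in\Z^m:\|z\|_\infty\le\lambda^{13}\}$. A \emph{public key} $\pk$ consists of $u\in\Z_q^\lambda$ and $A,B_1,\dots,B_{J+1}\in\Z_q^{\lambda\times m}$.

\noindent{\bf Key for a tag $v$.} Draw $\tau$ uniformly from $\mathcal T$ and set $\hat v=(\bar v,-\tau)$. Draw $(z,\omega)\in\mathcal Z\times\Z_q^\lambda$ uniformly among the solutions of
\begin{equation}\label{eq:key}
Az+\Big(\sum_l\hat v_lB_l\Big)\bin(\omega)=u \pmod q .
\end{equation}
The key is $s=(1,-z,-\hat v\otimes\bin(\omega))\in\Z^K$, or $s=0$ if there is no solution. Note that $\|\hat v\|_1\le\lambda^8$ and $\|s\|_1\le2\lambda^{15}$.

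\noindent{\bf Ciphertext of $y\in\{0,1\}$ with attribute $w$.} Set $\hat w=(w,1)$ and
\[
C_w=[\,u\mid A\mid B_1-\hat w_1G\mid\cdots\mid B_{J+1}-\hat w_{J+1}G\,].
\]
Draw a uniform $t\in\Z_q^\lambda$ and $e\sim N(0,(2\lambda^3/q)^2I_K)$. The ciphertext $\xi\in[0,1)^K$ is
\[
C_w^\top t/q+e+\tfrac y2\mathbf e_1 \bmod 1,
\]
rounded down to multiples of $1/q$.

Call a ciphertext \emph{good} if $t\ne0$ and $\|e\|_\infty\le\lambda^4/q$. Call $\pk$ \emph{regular} if, for $z$ uniform in $\mathcal Z$, every value of $Az$ has probability $(1\pm2^{-\lambda})q^{-\lambda}$. A key reveals $y$ when $\ip{\bar v}{w}=\tau$, and otherwise it gives an almost uniform value. This leads to the following statement.

\begin{lemma}\label{lem:decrypt}
A uniform $\pk$ is regular, and a ciphertext is good, each with probability at least $1-2^{-\lambda}$. Fix a regular $\pk$ and a good ciphertext $\xi$ of $y$. If $s$ is a key for a uniform tag, then
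\[
(1-2y)\,\E_s\cos(2\pi\ip{s}{\xi})\ge\beta/2 .
\]
\end{lemma}

Our reductions need to generate keys efficiently.

\begin{lemma}\label{lem:sampler}
Fix $w^\circ\in\Z^{J+1}$. Draw $u,A$ uniformly and set $B_l=AR_l+w_l^\circ G$ with independent uniform $R_l\in\{0,1\}^{m\times m}$. Then $\pk$ is within total variation distance $2^{-\lambda}$ of uniform. Given the $R_l$ and any $\hat v$ as above with $\ip{\hat v}{w^\circ}\not\equiv0\bmod q$, a uniform solution of \eqref{eq:key} can be drawn in polynomial time, with failure probability at most $2^{-\lambda}$.
\end{lemma}

\subsection{The Hard Distributions}

Set
\begin{gather*}
\kappa=\beta/\lambda,\qquad M_0=\lambda/\beta^2,\qquad U=4\lambda M_0^2,\\
\rho_1=\lambda^{-51},\qquad\rho_2=\lambda^{-89},\qquad d=1+U+K.
\end{gather*}
The distribution $\mathcal Q_\pk$ draws $x\in\R\times\R^U\times\R^K$ and $y\in\{0,1\}$ as follows.
\begin{itemize}
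\item With probability $\kappa$ the example is \emph{rare}. Then $y=1$ and $x=\frac13(1,\mathbf e_\iota,\rho_1s)$, where the \emph{selector} $\iota$ is uniform in $[U]$ and $s$ is a key for a fresh uniform tag.
\item Otherwise the example is \emph{common}. Then $y$ is a uniform bit and $x=(0,0,\rho_2\xi)$, where $\xi$ is a ciphertext of $y$ with a fresh uniform attribute.
\end{itemize}
All inputs lie in the unit ball. The first $1+U$ coordinates and the scales $\rho_1,\rho_2$ matter only in Section \ref{sec:gd}.

Suppose that all training tags were aligned with the attribute of the test example. By Lemma \ref{lem:basic} no key would match it, and its label would be hidden. By Lemma \ref{lem:blind}, the loss of a private learner is nearly the same in this situation as in the real one.

\begin{theorem}\label{thm:lower}
Let $\mathcal A$ be a learner of size $T$ that receives $\pk$ and $D\sim\mathcal Q_\pk^n$. Suppose that for each $\pk$ it is $(\epsilon,\delta)$-DP in $D$, with $\epsilon\le\lambda/4$. For a uniform $\pk$, its output $h$ satisfies
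\begin{multline*}
\E L_{\mathcal Q_\pk}(h)\ge\tfrac14-\kappa(1+2n\delta)\\
-n\,2^{-\Omega(\lambda)}-3n\lambda\Adv(T^+).
\end{multline*}
\end{theorem}

\begin{remark}
From $\pk$ the learner can generate as many labeled common examples as it likes. The bound thus survives when all but a $\kappa\le\lambda^{-8}$ fraction of the distribution is public. In particular it covers methods such as \cite{pate}, when they distill private teachers into a student on public common examples.
\end{remark}

\section{Non-private Learning via Gradient Descent}\label{sec:gd}

We now show that $\mathcal Q_\pk$ is easy without privacy. Algorithm \ref{alg:gd} follows the layer-wise template used to study feature learning in \cite{dls}. It does not receive $\pk$ and performs no modular arithmetic. It minimizes the convex surrogate loss used in \cite{shen}, shifted by a constant:
\[
\ell(z,y)=\tfrac18+\int_0^z(\sigma_2(z')-y)\,dz' .
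\]
We write $L^\ell(f;D)$ for the average of $\ell(f(x),y)$ over $D$.

\begin{algorithm}
\caption{Layer-wise Gradient Descent}\label{alg:gd}
\begin{algorithmic}[1]
\REQUIRE Datasets $D_1,D_2$ of sizes $n_1,n_2$; width $2k$; step sizes $\eta_1,\eta_2$.
\STATE For $i\in[k]$, draw $a_i=a_{k+i}\sim N(0,I_d)$ and set $c_i=1$, $c_{k+i}=-1$. Set $c_0$ and all $b_i$ to $0$.
\STATE Take one gradient step with weight decay on all hidden weights: $a_i\leftarrow a_i-\eta_1\big(\nabla_{a_i}L^\ell(f;D_1)+a_i/\eta_1\big)$.
\STATE Draw $b_1,\dots,b_{2k}$ independently and uniformly from $[0,1]$, and set $c=0$.
\STATE Run one pass of SGD on $c$ over $D_2$, with loss $\ell$ and step size $\eta_2$.
\RETURN $\sigma_2\circ f$, where $c$ is the averaged iterate.
\end{algorithmic}
\end{algorithm}

We use the following parameters, all polynomial in $\lambda$:
\begin{gather*}
n_1=M_0/\kappa,\qquad \eta_1=2n_1,\qquad F=6\pi/(\rho_1\rho_2),\\
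H=240M_0F^2/\beta,\qquad k=\lceil\lambda H^2\rceil,\\
\Lambda=(n_1+1)\sqrt{2k+1},\qquad n_2=\lceil(\lambda H\Lambda)^2\rceil,
\end{gather*}
and $\eta_2=H/(\Lambda\sqrt{n_2})$.

At initialization, an inverse-polynomial fraction of the neurons is active on exactly one rare example of $D_1$. The gradient step copies that example, and hence its key, into their weights. Neurons with random biases can then be combined into a cosine, in the spirit of \cite{barron}, and Lemma \ref{lem:decrypt} applies. Let $\mathcal E$ be the event that $D_1$ has between $M_0/2$ and $2M_0$ rare examples and that their selectors are distinct.

\begin{lemma}\label{lem:features}
Let $\pk$ be regular and $D_1\sim\mathcal Q_\pk^{n_1}$. Then $\Pr[\mathcal E]\ge1-1/\lambda$. On $\mathcal E$, the outcome of Steps 1--3 determines output weights $c^\circ$ with $\|c^\circ\|_1\le H$ that use only neurons with $\|a_i\|_2\le1$. Let $f^\circ$ be the resulting network. Given $\mathcal E$, the following hold with probability $1-2^{-\Omega(\lambda)}$ over $D_1$, Steps 1--3 and a fresh $(x,y)\sim\mathcal Q_\pk$:
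\begin{enumerate}
\item $|f^\circ(x)|\le5/\beta$;
\item if $(x,y)$ is common, then $(2y-1)f^\circ(x)\ge\frac12$.
\end{enumerate}
\end{lemma}

This lemma provides both a comparator for SGD and the network that labels the data. Together with Theorem \ref{thm:lower} it gives the main result.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, for every large $\lambda$, there is a family of distributions on the unit ball of $\R^d$ with labels in $\{0,1\}$, where $\lambda\le d\le\lambda^C$, with the following properties.
\begin{enumerate}
\item Each member $\mathcal P$ is well-specified and noiseless for $\mathcal N(\lambda^C,\lambda^C)$.
\item On each $\mathcal P$, Algorithm \ref{alg:gd} runs in time polynomial in $\lambda$ and has expected risk at most $20/\lambda$.
\item For $0<\epsilon\le1$, one $(\epsilon,0)$-DP algorithm has expected risk at most $1/\lambda$ on each $\mathcal P$, given $\lambda^C/\epsilon$ samples.
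\item For every $(\epsilon,\delta)$-DP learner of size $T$ with $\epsilon\le\lambda/4$, some member $\mathcal P$ satisfies
\begin{multline*}
\E L_{\mathcal P}(h)\ge\tfrac14-\lambda^{-8}(1+2n\delta)\\
-n\,2^{-\Omega(\lambda)}-3n\lambda\Adv(T^+).
\end{multline*}
\end{enumerate}
\end{theorem}

Since $n\le T$, the following is immediate.

\begin{corollary}\label{cor:main}
Let $\epsilon\le\lambda/4$ and $\delta\le1/n$. Under Assumption \ref{ass:lwe}(a), every polynomial-size $(\epsilon,\delta)$-DP learner has expected excess risk at least $\frac14-o(1)$ on some member of the family. Under Assumption \ref{ass:lwe}(b), the same holds for learners of size $2^{d^{c'}}$, for some constant $c'>0$.
\end{corollary}

\begin{remark}
The corollary applies to DP-SGD with any architecture of polynomial size, any depth, any clipping threshold and any polynomial number of samples and steps. It does not contradict the private simulation of statistical queries \cite{bdmn}. The useful gradients in Step 2 each come from a single rare record, so Algorithm \ref{alg:gd} does not rely on population gradients.
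\end{remark}

\begin{remark}
The condition on $\delta$ is optimal up to a polynomial in $\lambda$. Running Algorithm \ref{alg:gd} on a random subset of $n_1+n_2$ records is $(0,\delta)$-DP with $\delta=(n_1+n_2)/n$.
\end{remark}

\begin{remark}
The result has three limitations. The distributions are built for the proof and the polynomials have large degree, so it excludes a general guarantee and does not predict the gap on a particular dataset. The labeling network has polynomial rather than constant width. Finally, we analyze layer-wise training, and we do not know whether SGD on both layers at once succeeds on such tasks.
\end{remark}

\section{Conclusion}
Under LWE, privacy alone can move the learning of a two-layer ReLU network from polynomial to superpolynomial time, and to time $2^{d^{\Omega(1)}}$ under the subexponential assumption. The efficient private learner asked for in \cite{shen} therefore does not exist for networks of polynomial size and norm, even if it only has to work where gradient descent does. Positive results will need an assumption on the data that goes beyond non-private trainability. It remains open whether the separation holds at constant width, and whether Theorem \ref{thm:average} holds for halfspace queries at constant accuracy.

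\onecolumn
\appendices

\section{Omitted Proofs in Sections \ref{sec:prelim} and \ref{sec:average}}

A bound on distinguishing advantage also bounds the change in the mean of an efficient $[0,1]$-valued statistic, since a distinguisher can toss a coin with that bias. We use this without further mention.

\begin{proof}[{\bf Proof of Lemma \ref{lem:noise}}]
The map is well defined modulo $1$ because $N$ is an integer matrix. If $e_0\sim N(0,\varsigma_0^2I)$, then $Ne_0+e'\sim N(0,\varsigma^2I)$, which proves the first claim. A uniform $b$ has the same law as $\nu+e_0$ with $\nu$ uniform and independent of $e_0$. The second claim thus follows from the first.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:basic}}]
All entries of $\bar v$ and $w$ lie in $[0,p)$, which gives the range. If $v$ is uniform then so is $\bar v$, and the residue is uniform because one entry of $w$ equals $1$. In general, $\ip{\bar v}{w}/p$ differs from $\theta_w(v)$ modulo $1$ by at most $(\lambda+1)/p\le1/8$. For an aligned tag the phase is a centered Gaussian with standard deviation at most $\varsigma\sqrt{\lambda+1}\le3\lambda^{-3/2}$. It exceeds $1/8$ in absolute value with probability at most $2^{-\lambda}$.
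\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:lossy}}]
In the lossy law write $r=(1,\tilde r)$ and $Y=[Y_0\mid Y_1]$, where $Y_0$ is the first column. Then $w'=-Y_0-Y_1\tilde r$ is uniform and independent of $(Y_1,r)$. Let
\[
N=\begin{pmatrix}-\tilde r^\top\\ I_\lambda\end{pmatrix},\qquad\text{so that}\qquad r^\top N=0,\qquad \|N\|_2\frac{\sqrt\lambda}{p}\le\frac{\sqrt{\lambda(\lambda+1)}}{p}\le\varsigma .
\]
Substituting $Y_0=-w'-Y_1\tilde r$, we get
\begin{equation}\label{eq:lossy}
v_i''=-\frac{\ip{v_i'}{w'}}{p}\,\mathbf e_1+N\,\frac{Y_1^\top v_i'}{p}+e_i \pmod 1,\qquad e_i\sim N(0,\varsigma^2I).
\end{equation}

Consider a reduction that receives pairs $(v_i',b_i)\in\Z_p^\lambda\times\T^\lambda$. It draws a uniform $w$, applies the map of Lemma \ref{lem:noise} to each $b_i$, and adds the first term of \eqref{eq:lossy}. If the coordinates of $b_i$ are LWE samples whose secrets are the $\lambda$ columns of $Y_1$, the result has the lossy law.

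If the $b_i$ are uniform, the result is \eqref{eq:lossy} with $Y_1^\top v_i'/p$ replaced by an independent uniform $\nu_i\in\T^\lambda$. The last $\lambda$ coordinates of $v_i''$ are then uniform and independent of $(v_i',e_i)$. Moreover, $r^\top N=0$ gives $\theta_w(v_i)=\ip{r}{e_i}\sim N(0,\varsigma^2\|r\|_2^2)$. This is the aligned law. A hybrid argument over the $\lambda$ independent secrets bounds the advantage by $\lambda\Adv(T^+)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:blind}}]
Let $\Phi_j$ be the mean of the test when $v_1,\dots,v_j$ are aligned with $w$ and the other tags are uniform. It suffices to show, for each $j\in[n]$, that
\[
|\Phi_j-\Phi_{j-1}|\le2\delta+e^\epsilon\sqrt{p\,2^{-\lambda}}+2\lambda\Adv(T^+).
\]

\noindent{\bf Step 1: switching to the lossy law.} Both experiments can be run efficiently from $(w,v_1,\dots,v_{j-1})$, since an aligned $v_j$ can be sampled from $w$. Replace the law of this tuple by the lossy law in both experiments, and call the new means $\Phi_j'$ and $\Phi_{j-1}'$. By Lemma \ref{lem:lossy}, each mean moves by at most $\lambda\Adv(T^+)$.

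Now condition on $Y$ and on all tags except the $j$-th. The vector $r$ remains uniform on $2^\lambda$ values, and $w=w(r)=(-Yr,r)$. Write $\mathcal M(v)$ for the output when the $j$-th tag is $v$. For an output $o$, let $\bar g(o,r)\in[0,1]$ be the mean of $g(o,w(r))$.

Let $\varphi_r(v)$ be the density of a tag aligned with $w(r)$ with respect to a uniform tag. It is a wrapped Gaussian density evaluated at $\theta_{w(r)}(v)$. Hence, with $\E_v$ taken over a uniform tag,
\[
\E_v\varphi_r(v)=1,\qquad 0\le\varphi_r(v)\le1+\frac{1}{\sqrt{2\pi}\,\varsigma}\le p .
\]
Under our conditioning,
\[
\Phi_j'-\Phi_{j-1}'=\E_v\,\E_{o\sim\mathcal M(v)}\Delta(o,v),\qquad\text{where}\qquad
\Delta(o,v)=\E_r\big[\bar g(o,r)(\varphi_r(v)-1)\big].
\]

\noindent{\bf Step 2: a second moment.} Take $r\ne r^*$. Both have first coordinate $1$, so we may assume that $r_l=0$ and $r^*_l=1$ for some $l>1$. Fix all coordinates of $v$ except $v_1''$ and $v_l''$. Up to additive constants, the two phases are $v_1''$ and $v_1''+v_l''$, which are independent and uniform on $\T$. So the functions $\varphi_r-1$ are pairwise orthogonal, and each has second moment at most $p$. For every fixed $o$ we conclude that
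\begin{equation}\label{eq:second}
\E_v\,\Delta(o,v)^2\le p\,2^{-\lambda}.
\end{equation}

\noindent{\bf Step 3: privacy.} For fixed $v$, the function $o\mapsto|\Delta(o,v)|$ takes values in $[0,1+\E_r\varphi_r(v)]$. Let $v_0$ be any fixed tag. Integrating the DP inequality over the level sets of this function gives
\[
\E_{o\sim\mathcal M(v)}|\Delta(o,v)|\le e^\epsilon\,\E_{o\sim\mathcal M(v_0)}|\Delta(o,v)|+\delta\big(1+\E_r\varphi_r(v)\big).
\]
Average over $v$. The law of $\mathcal M(v_0)$ does not depend on $v$, so \eqref{eq:second} and the Cauchy--Schwarz inequality bound the first term by $e^\epsilon\sqrt{p\,2^{-\lambda}}$. The second term averages to $2\delta$. Removing the conditioning and adding the error of Step 1 completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:average}}]
Let $S(w)$ be the fraction of $j\in[n]$ for which $\ip{\bar v_j}{w}\bmod p$ lies in $(p/4,3p/4)$. By Lemma \ref{lem:basic}, its mean is at least $\frac12-\frac1p$ for uniform tags and at most $2^{-\lambda}$ for aligned tags. For an integer $z\in[0,Jp^2)$ we have
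\[
\mathbf 1\big[z\bmod p\in(\tfrac p4,\tfrac{3p}4)\big]=\sum_{i=0}^{Jp-1}\Big(\mathbf 1\big[z\ge ip+\lceil\tfrac p4\rceil\big]-\mathbf 1\big[z\ge ip+\lceil\tfrac{3p}4\rceil\big]\Big).
\]
For the second family, let record $j$ be the binary expansion of $\bar v_j$. Then $S(w)$ is a signed sum of $2Jp$ halfspace queries, and the release estimates it with expected error at most $2Jp\,d^{-4}\le\frac1{10}$.

For the first family, let $a_j=(\bar v_j,1)/\lambda^4$, and let $x_\tau=(w,-\tau)/\lambda^8$ for $0\le\tau\le Jp^2$. These vectors lie in the unit ball. For integers $z$ and $\tau$ we have $\mathbf 1[z\ge\tau]=\sigma_1(z-\tau+1)-\sigma_1(z-\tau)$. So $S(w)$ is $\lambda^{12}$ times a signed sum of $4Jp$ queries, and the expected error is at most $4Jp\lambda^{12}d^{-17}\le\frac1{10}$.

In both cases the mechanism is $(\epsilon,\delta)$-DP as a function of the tags. Let $g$ be the estimate of $S(w)$, clipped to $[0,1]$. Its means for uniform and for aligned tags differ by at least $\frac3{10}-o(1)$. Lemma \ref{lem:blind} bounds the same difference by $\frac15+n2^{-\Omega(\lambda)}+2n\lambda\Adv(T^+)$, where we used $e^{\lambda/4}2^{-\lambda/2}=2^{-\Omega(\lambda)}$. Under either version of Assumption \ref{ass:lwe}, with the corresponding bound on $T\ge n$, this is $\frac15+o(1)$. This is a contradiction.
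\end{proof}

\section{Omitted Proofs in Section \ref{sec:twolayer}}

Note that $\sqrt{q^\lambda2^{-m}}\le2^{-\lambda^2/3}$ for large $\lambda$.

\begin{proof}[{\bf Proof of Lemma \ref{lem:decrypt}}]
The elements of $\mathcal Z$ are distinct modulo $q$, and there are at least $2^m$ of them. By Lemma \ref{lem:lhl} and Markov's inequality, with probability at least $1-2^{-\lambda}$ over $A$, the law of $Az$ is within $2^{\lambda-\lambda^2/3}\le2^{-\lambda}q^{-\lambda}$ of uniform. This implies regularity. A ciphertext fails to be good with probability at most $q^{-\lambda}+2Ke^{-\lambda^2/8}\le2^{-\lambda}$.

Let $\zeta=\ip{\hat v}{\hat w}=\ip{\bar v}{w}-\tau$, so that $|\zeta|<Jp^2<q$. By \eqref{eq:key},
\[
C_ws=u-Az-\sum_l\hat v_l(B_l-\hat w_lG)\bin(\omega)=\zeta\omega\pmod q .
\]
Since $s$ is an integer vector, we obtain
\[
\ip{s}{\xi}=\frac y2+\frac{\zeta\ip{t}{\omega}}{q}+e^*\pmod1,\qquad|e^*|\le\|s\|_1\frac{\lambda^4+1}{q}\le\frac{4\lambda^{19}}{q}.
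\]
Dropping $e^*$ changes the cosine by at most $8\pi\lambda^{-9}\le\beta/4$.

By Lemma \ref{lem:basic}, $\ip{\bar v}{w}$ belongs to $\mathcal T$ with probability $1/p$. Since $|\mathcal T|=Jp$, we get $\Pr[\zeta=0]=\beta$. On this event the cosine without $e^*$ equals $1-2y$.

Now fix $(v,\tau)$ with $\zeta\ne0$. By regularity, each $\omega$ belongs to $(1\pm2^{-\lambda})|\mathcal Z|q^{-\lambda}$ solutions of \eqref{eq:key}, so $\omega$ is within $O(2^{-\lambda})$ of uniform. As $q$ is prime and $t\neq0$, the value $\zeta\ip{t}{\omega}$ is within $O(2^{-\lambda})$ of uniform on $\Z_q$. The cosine without $e^*$ therefore has mean $O(2^{-\lambda})$. Altogether,
$(1-2y)\E_s\cos(2\pi\ip{s}{\xi})\ge\beta-\beta/4-O(2^{-\lambda})\ge\beta/2$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:sampler}}]
Given $A$, the $(J+1)m$ columns of the matrices $AR_l$ are independent. By Lemma \ref{lem:lhl}, $\pk$ is within $(J+1)m\,2^{-\lambda^2/3}\le2^{-\lambda}$ of uniform.

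Let $R=\sum_l\hat v_lR_l$ and $\zeta=\ip{\hat v}{w^\circ}$. Equation \eqref{eq:key} becomes
\[
A\big(z+R\,\bin(\omega)\big)+\zeta\omega=u\pmod q,
\]
and $\|R\,\bin(\omega)\|_\infty\le m\|\hat v\|_1\le\lambda^{10}$. Draw a uniform $z'\in\Z^m$ with $\|z'\|_\infty\le\lambda^{13}+\lambda^{10}$. Set $\omega=\zeta^{-1}(u-Az')$ and $z=z'-R\,\bin(\omega)$, and accept if $z\in\mathcal Z$.

Every accepted pair is a solution. Every solution arises from exactly one $z'$, namely $z+R\,\bin(\omega)$. So an accepted pair is a uniform solution. A trial is accepted whenever $\|z'\|_\infty\le\lambda^{13}-\lambda^{10}$, which has probability at least $(1-2\lambda^{-3})^m\ge\frac12$. Hence $\lambda$ trials all fail with probability at most $2^{-\lambda}$, in which case we output $s=0$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
Consider the following experiment on an attribute $w$ and tags $v_1,\dots,v_n$.
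\begin{enumerate}
\item Draw a uniform $\pk$.
\item Independently for each $j$, with probability $\kappa$ let record $j$ be a rare example whose key has tag $v_j$. Otherwise let it be a common example with its own fresh attribute. Run $\mathcal A$ on $\pk$ and these records to obtain $h$.
\item Draw a common example $(x,y)$ whose ciphertext has attribute $w$, and output $(h(x)-y)^2$.
\end{enumerate}
Let $w$ be uniform. Denote the mean output by $R_{\rm unif}$ for uniform tags, and by $R_{\rm al}$ for tags aligned with $w$. With uniform tags the dataset has law $\mathcal Q_\pk^n$, so
\begin{equation}\label{eq:risk}
\E L_{\mathcal Q_\pk}(h)\ge(1-\kappa)R_{\rm unif}\ge R_{\rm unif}-\kappa .
\end{equation}

\noindent{\bf Step 1: alignment hardly changes the loss.} Use Lemma \ref{lem:sampler} with $w^\circ=(0,\dots,0,1)$. Then $\ip{\hat v}{w^\circ}=-\tau\not\equiv0\bmod q$ for every key. So items 1 and 2 can be carried out efficiently, within total variation distance $(n+1)2^{-\lambda}$. Let $\mathcal M$ be the resulting map from the tags to $(\pk,h)$, and let $g$ be item 3.

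The map $\mathcal M$ is $(\epsilon,\kappa\delta)$-DP. To see this, change $v_j$, and condition on the setup and on all other records. With probability $1-\kappa$ record $j$ is common, and the output law does not change. With probability $\kappa$ only record $j$ changes, and the guarantee of $\mathcal A$ applies. Lemma \ref{lem:blind} and $\epsilon\le\lambda/4$ now give
\begin{equation}\label{eq:step1}
|R_{\rm unif}-R_{\rm al}|\le2\kappa n\delta+n2^{-\Omega(\lambda)}+2n\lambda\Adv(T^+).
\end{equation}

\noindent{\bf Step 2: with aligned tags the label is hidden.} We build a distinguisher for $m+1$ LWE samples modulo $q$. Write them as a matrix $[u\mid A]$ and a vector $b\in\T^{m+1}$, which is either $[u\mid A]^\top t/q+N(0,(\lambda/q^2)I)$ or uniform.

The distinguisher draws $w$ and $n$ aligned tags, and uses Lemma \ref{lem:sampler} with $w^\circ=\hat w$. By Lemma \ref{lem:basic}, with probability at least $1-n2^{-\lambda}$ no value $\ip{\bar v_j}{w}$ is congruent to $\frac{p+1}2$ modulo $p$. In that case $0<|\ip{\bar v_j}{w}-\tau|<q$ for all $j$ and all $\tau\in\mathcal T$, so every key can be sampled. A key that cannot be sampled is set to $0$. The distinguisher then runs item 2. With this choice of $\pk$,
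\[
C_w=[\,u\mid A\mid AR_1\mid\cdots\mid AR_{J+1}\,]=[u\mid A]\,N^\top,\qquad
N^\top=\begin{pmatrix}1&0&0&\cdots&0\\0&I&R_1&\cdots&R_{J+1}\end{pmatrix}.
\]
The matrix $N$ has entries in $\{0,1\}$, so $\|N\|_2\sqrt\lambda/q\le\sqrt{K(m+1)\lambda}/q\le2\lambda^3/q$. The distinguisher draws a uniform bit $y$ and computes $Nb+e'+\frac y2\mathbf e_1$, with $e'$ as in Lemma \ref{lem:noise} for the target deviation $2\lambda^3/q$. It rounds this vector, uses it as the test ciphertext, and evaluates $(h(x)-y)^2$.

If $b$ consists of LWE samples, then by Lemma \ref{lem:noise} the test ciphertext has exactly the right law given $\pk$, whatever the $R_l$ are. The same is true of the successfully sampled keys. The mean output is therefore within $(2n+1)2^{-\lambda}$ of $R_{\rm al}$.

If $b$ is uniform, then $b_1$ and $y$ enter $(h,x)$ only through $b_1+y/2$, which is uniform and independent of $y$. So $y$ is independent of $h(x)$, and the mean output is at least $\frac14$. Consequently,
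\[
R_{\rm al}\ge\tfrac14-(2n+1)2^{-\lambda}-\Adv(T^+).
\]
Combining this with \eqref{eq:risk} and \eqref{eq:step1} proves the theorem.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:gd}}

\begin{proof}[{\bf Proof of Lemma \ref{lem:features}}]
The number $M$ of rare examples in $D_1$ is binomial with mean $M_0$. By the Chernoff bound and a union bound over pairs,
$\Pr[\mathcal E^c]\le2e^{-M_0/8}+2M_0^2/U\le1/\lambda$.
The event $\mathcal E$ depends only on which examples are rare and on their selectors. We condition on these, assume $\mathcal E$, and list the rare examples as $x_j=\frac13(1,\mathbf e_{\iota_j},\rho_1s_j)$ for $j\in[M]$. The keys $s_j$ are still independent keys for uniform tags. We will use $M_0\le\lambda^{17}$ and $n_1\le\lambda^{26}$.

\noindent{\bf Step 1: the gradient step.} At initialization $f\equiv0$, so the derivative of the loss at an example is $\frac12-y$. Let $a_i^0$ be the initial weight of the pair $(i,k+i)$. After Step 2 of the algorithm we have $a_i=\bar a_i$ and $a_{k+i}=-\bar a_i$, where
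\[
\bar a_i=\sum_{(x,y)\in D_1}(2y-1)\,\mathbf 1\big[\ip{a_i^0}{x}>0\big]\,x .
\]

\noindent{\bf Step 2: isolating one record.} Write $a_i^0=(g_0,(g_\iota)_{\iota\in[U]},g')$ with $g'\in\R^K$, so that
$3\ip{a_i^0}{x_j}=g_0+g_{\iota_j}+\rho_1\ip{g'}{s_j}$.
Put $\gamma=2\lambda^{15}\rho_1\sqrt{2K}\le1/(12M_0^2)$. Say that pair $i$ \emph{isolates} $j$ if
\[
\|g'\|_2\le\sqrt{2K},\qquad g_0+g_{\iota_j}>\gamma,\qquad g_0+g_{\iota_l}<-\gamma\quad\text{for all }l\in[M]\setminus\{j\}.
\]
Since $\rho_1|\ip{g'}{s_l}|\le\gamma$ for all $l$, the pair is then active on $x_j$ and on no other rare example. These $M$ events are disjoint and equally likely, and they do not depend on the keys. Let $P$ be the probability of their union.

The variables $-g_0,g_{\iota_1},\dots,g_{\iota_M}$ are i.i.d. Hence exactly one of the sums $g_0+g_{\iota_l}$ is positive with probability $1/(M+1)$. Some sum lies in $[-\gamma,\gamma]$ with probability at most $M\gamma\le1/(2(M+1))$. Independently, $\|g'\|_2\le\sqrt{2K}$ with probability at least $\frac12$. Therefore
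\[
P\ge\frac1{4(M+1)}\ge\frac1{12M_0}.
\]
Common examples have norm at most $\rho_2\sqrt K$, and rare ones have norm at most $1/\sqrt3$. So if pair $i$ isolates $j$, then $\|\bar a_i-x_j\|_2\le n_1\rho_2\sqrt K$, and in particular $\|\bar a_i\|_2\le1$. For a common input $x=(0,0,\rho_2\xi)$ we have $F\ip{x_j}{x}=2\pi\ip{s_j}{\xi}$, and hence
\begin{equation}\label{eq:phase}
\big|F\ip{\bar a_i}{x}-2\pi\ip{s_j}{\xi}\big|\le Fn_1\rho_2^2K=\frac{6\pi n_1K\rho_2}{\rho_1}\le18\pi\lambda^{-9}\le\frac\beta8 .
\end{equation}

\noindent{\bf Step 3: a cosine from ReLUs.} For $b\ge0$ we have $\sigma_1(b+z)+\sigma_1(b-z)=2b+\sigma_1(|z|-b)$. Since $F$ is a multiple of $2\pi$, we have $\int_0^1b\cos(Fb)\,db=0$. Also $\int_0^{|z|}(|z|-b)\cos(Fb)\,db=(1-\cos Fz)/F^2$. Thus, for $|z|\le1$,
\begin{equation}\label{eq:cos}
\cos(Fz)=1-F^2\int_0^1\cos(Fb)\big(\sigma_1(b+z)+\sigma_1(b-z)\big)\,db .
\end{equation}
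Let $I_i$ be the indicator that pair $i$ isolates some record. Define
\[
Z_i(x)=I_i\Big(1-F^2\cos(Fb_i)\,\sigma_1\big(b_i+\ip{\bar a_i}{x}\big)-F^2\cos(Fb_{k+i})\,\sigma_1\big(b_{k+i}-\ip{\bar a_i}{x}\big)\Big),\qquad
f^\circ=-\frac{4}{\beta Pk}\sum_{i=1}^kZ_i .
\]
This is a network on the hidden layer produced by the algorithm. It uses only isolating pairs, and its output weights satisfy $\|c^\circ\|_1\le4(1+2F^2)/(\beta P)\le H$.

Fix $D_1$ and $x$ with $\|x\|_2\le1$. The $Z_i(x)$ are i.i.d. By \eqref{eq:cos}, the mean of $f^\circ(x)$ over the initialization and the biases is
\[
\bar f(x)=-\frac4\beta\,\E\big[\cos(F\ip{\bar a_1}{x})\,\big|\,I_1=1\big].
\]
We have $|Z_i(x)|\le5F^2$, so $4|Z_i(x)|/(\beta P)\le H$. Hoeffding's inequality gives $|f^\circ(x)-\bar f(x)|\le\frac12$, except with probability $2e^{-k/(8H^2)}\le2e^{-\lambda/8}$. Since $|\bar f(x)|\le4/\beta$, the first claim follows.

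\noindent{\bf Step 4: decryption.} Let $(x,y)$ be common. Its ciphertext $\xi$ is good except with probability $2^{-\lambda}$, and we fix such a $\xi$. By Lemma \ref{lem:decrypt} and Hoeffding's inequality over the keys,
\[
\frac{1-2y}{M}\sum_{j=1}^M\cos(2\pi\ip{s_j}{\xi})\ge\frac{3\beta}8,
\]
except with probability $e^{-M\beta^2/128}\le e^{-\lambda/256}$. Given $I_1=1$, the isolated record is uniform in $[M]$. So \eqref{eq:phase} yields $(2y-1)\bar f(x)\ge\frac4\beta(\frac{3\beta}8-\frac\beta8)=1$. Together with Step 3 this proves the second claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
{\bf The family and item 1.} Fix a regular $\pk$. By Lemma \ref{lem:features} and averaging, some fixed network $f^\circ$ satisfies the second claim of that lemma with probability $1-2^{-\Omega(\lambda)}$ over $(x,y)\sim\mathcal Q_\pk$. Let
\[
f^*(x)=f^\circ(x)+9H\,\sigma_1(\ip{\mathbf e_1}{x}),\qquad\text{so that}\qquad f^*\in\mathcal N(2k+1,10H).
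\]
The new neuron vanishes on common examples. On rare examples it contributes $3H$, while $|f^\circ|\le2H$ on the unit ball, so $\sigma_2(f^*(x))=1=y$. Hence $y=\sigma_2(f^*(x))$ with probability $1-2^{-\Omega(\lambda)}$.

Let $\mathcal P_\pk$ be $\mathcal Q_\pk$ conditioned on this event. The family consists of the $\mathcal P_\pk$ for all regular $\pk$, and item 1 holds by construction. The two distributions are within total variation distance $2^{-\Omega(\lambda)}$, uniformly in $\pk$, and the squared loss lies in $[0,1]$. So the expected risk of any learner with $n$ samples differs between them by at most $(n+1)2^{-\Omega(\lambda)}$.

\noindent{\bf Item 2.} We work under $\mathcal Q_\pk$ and condition on $\mathcal E$. For $y\in\{0,1\}$, the loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz. Direct integration shows that
\[
\tfrac12(\sigma_2(z)-y)^2\le\ell(z,y)\le|z|+\tfrac18,\qquad\text{and}\qquad\ell(z,y)=0\ \text{ if }\ (2y-1)z\ge\tfrac12 .
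\]
For the random network $f^\circ$ of Lemma \ref{lem:features} this gives
\[
\E\,\ell(f^\circ(x),y)\le\kappa\Big(\frac5\beta+1\Big)+(2H+1)\,2^{-\Omega(\lambda)}\le\frac7\lambda .
\]
After the gradient step all hidden weights have norm at most $n_1$. So the feature vector $(1,(\sigma_1(\ip{a_i}{x}+b_i))_{i\le2k})$ has norm at most $\Lambda$, and the loss is convex and $\Lambda$-Lipschitz in $c$. For such losses, $n_2$ steps of SGD from $0$ with step size $H/(\Lambda\sqrt{n_2})$ give an averaged iterate whose expected loss exceeds that of any fixed $c$ with $\|c\|_2\le H$ by at most $H\Lambda/\sqrt{n_2}\le1/\lambda$ \cite[Chapter 14]{ssbd}.

We apply this with $c^\circ$, which is independent of $D_2$. The output has expected surrogate loss at most $8/\lambda$, and hence expected risk at most $16/\lambda$. Adding $\Pr[\mathcal E^c]$ and the cost of passing to $\mathcal P_\pk$ gives at most $20/\lambda$.

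\noindent{\bf Item 3.} Round all parameters of the networks in $\mathcal N(2k+1,10H)$ to a grid of inverse-polynomial spacing, fine enough that each network changes by at most $1/\lambda$ on the unit ball. Composing with $\sigma_2$ gives a finite class $\mathcal H$ with $\log|\mathcal H|=\mathrm{poly}(\lambda)$. For each $\mathcal P_\pk$ it contains a hypothesis of risk at most $\lambda^{-2}$. The empirical risk has sensitivity $1/n$, so the exponential mechanism \cite{mt} over $\mathcal H$ is $(\epsilon,0)$-DP and has expected excess empirical risk $O(\log|\mathcal H|/(n\epsilon))$. By Hoeffding's inequality and a union bound, its expected risk is at most
\[
\lambda^{-2}+O\Big(\frac{\log|\mathcal H|}{n\epsilon}+\sqrt{\frac{\log|\mathcal H|}{n}}\Big).
\]
This is at most $1/\lambda$ when $n\ge\lambda^C/\epsilon$ and $C$ is large enough.

\noindent{\bf Item 4.} Apply Theorem \ref{thm:lower} to the given learner, which ignores $\pk$. By Lemma \ref{lem:decrypt}, irregular public keys contribute at most $2^{-\lambda}$ to the average. So some regular $\pk$ attains the lower bound up to $2^{-\lambda}$. Passing from $\mathcal Q_\pk$ to $\mathcal P_\pk$ costs $(n+1)2^{-\Omega(\lambda)}$, and $\kappa\le\lambda^{-8}$. This proves the claim.
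\end{proof}

\end{document}
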